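# A Short Proof of the Randomized Lower Bound for the Explore/Exploit Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the randomized lower bound of Langford, Zinkevich and Kakade for the explore/exploit trade-off. The proof uses one random sequence on which exploring is at best a fair bet. It also removes the $\log\log$ factor from their bound, so that the upper and lower bounds agree to within a factor of 4.

## 1 Introduction

An agent that spends time improving its policy has less time left to use it. Langford, Zinkevich and Kakade [6] isolated this trade-off in an abstract model. Their main lower bound, Theorem 2.17 of [6], concerns randomized algorithms which know the number of rounds $T$ and bounds $R_{\min},R_{\max}$ on the optimal exploitation value. It says that every such algorithm has competitive ratio

$$\Omega\left(\frac{\log z}{\log\log z}\right),\qquad z=\min\left(T,\frac{R_{\max}}{R_{\min}}\right).$$

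Theirs is the only earlier proof of this theorem that we know. It first reduces to algorithms which never return to exploration, by an exchange argument and a simulation argument. It then builds $l$ sequences with common prefixes, groups the switching probabilities into blocks, compares these across sequences, and finds a block of small probability. The $\log\log$ factor comes from the requirement that $l^{2l}$ fit within the range of values and $l^l$ within the time available.

We replace these steps by an induction on the number of rounds left and an estimate of $\sum 1/t^2$. The induction applies directly to arbitrary algorithms, and switching probabilities never appear.

Two other lines of work are closely related. The first is online search, where El-Yaniv, Fiat, Karp and Turpin [3] obtained logarithmic competitive ratios for prices which may collapse at any moment. Here the value of stopping can fall only gradually. The closest result we know is due to Damaschke, Ha and Tsigas [2], who prove a logarithmic randomized lower bound for a search game in which prices decay at bounded speed. Their game resembles this one on a logarithmic time scale, so their result anticipates the order of our bound. We do not use it or attempt a reduction.

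The second is the theory of prophet inequalities. Using a martingale to make every stopping rule equally good is a classical device there; see Hill and Kertz [5]. We also borrow the averaging step of Yao's principle [7, 1], and our mean values, proportional to $1/t$, form the equal-revenue profile familiar from auctions [4]. Our contribution is the particular random sequence and its short analysis.

The results are as follows:

(1) A short proof of the lower bound $\frac12+\frac14\ln z$, which implies Theorem 2.17 of [6]. This is Theorem 2.7, and its proof does not depend on Sections 2.2 or 2.3.

(2) The exact randomized competitive ratio when only $T$ is known, obtained by changing one exponent in that proof.

### 1.1 The abstract model

The model is that of [6]. A problem consists of a number of rounds $T\ge1$ and a sequence of *exploitation values* $0\le R_0\le R_1\le\cdots$. An agent which has explored $n$ times has seen $R_0,\dots,R_n$. In each round it either *exploits*, earning $R_n$, or *explores*, earning nothing and increasing $n$ by one. The two actions may be interleaved freely.

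It is convenient to count backwards. We say that the agent is at *position* $t$ when it has explored $T-t$ times, and we write

$$x_t=R_{T-t}\qquad(1\le t\le T).$$

The agent thus discovers $x_T\le x_{T-1}\le\dots\le x_1$ in this order, and no later value can ever be earned. At position $t$, at most $t$ rounds remain.

### 1.2 The analysis

Let $C_*$ be the largest total reward available to an agent who knows the sequence in advance. Let $C_{A,r}$ be the total reward of an algorithm $A$ with random bits $r$, which are independent of the problem. The *competitive ratio* of $A$ is the least $c$, possibly infinite, such that

$$C_*\le c\,E_rC_{A,r}$$

on every problem consistent with the knowledge given to $A$.

## 2 Competitive Analysis

We begin by writing the optimum in our notation, in order to define the optimal exploitation value (compare Lemma 2.1 of [6]).

**Lemma 2.1.** *(Value of the optimum) $C_*=\max_t t\,x_t$.*

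*Proof.* Exploring to position $t$ and then exploiting earns $tx_t$. Any play with exactly $t\ge 1$ exploitations explores $T-t$ times, so each exploitation earns at most $x_t$. □

Let $t_{\text{opt}}$ attain the maximum and put $R_{\text{opt}}=x_{t_{\text{opt}}}$. Nothing below depends on how ties are broken. Knowledge of $R_{\min}$ and $R_{\max}$ is the promise that $0<R_{\min}\le R_{\text{opt}}\le R_{\max}$.

### 2.1 Results

Write $\rho=R_{\max}/R_{\min}$, $z=\min(T,\rho)$ and $H_m=1+\frac12+\dots+\frac1m$. The bounds for randomized algorithms are:

| Knowledge | Upper bound | Lower bound in [6] | Lower bound here |
|---|---|---|---|
| $T$ | $H_T$ | $\Omega\left(\frac{\log T}{\log\log T}\right)$ | $H_T$ |
| $R_{\max},R_{\min}$ | $1+\ln\rho$ | $\Omega\left(\frac{\log \rho}{\log\log \rho}\right)$ | $\frac12+\frac14\ln\rho$ |
| $T,R_{\max},R_{\min}$ | $1+\ln z$ | $\Omega\left(\frac{\log z}{\log\log z}\right)$ | $\frac12+\frac14\ln z$ |

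The upper bounds are those of [6], except that $1+\ln T$ is slightly sharpened to $H_T$. We include their proofs only to show how tight the lower bounds are.

### 2.2 Knowledge of $T$ only

The first algorithm is a discrete form of the one in Theorem 2.7 of [6].

**Theorem 2.2.** *(Know $T$, randomized upper bound) Some randomized algorithm which knows $T$ has competitive ratio at most $H_T$.*

*Proof.* Choose $t\in\{1,\dots,T\}$ with probability $1/(tH_T)$, explore to position $t$, and then exploit. The expected reward is $\sum_t x_t/H_T$. Each of $x_1,\dots,x_{t_{\text{opt}}}$ is at least $R_{\text{opt}}$, so $\sum_t x_t\ge C_*$. □

This algorithm is exactly optimal.

**Corollary 2.3.** *(Know $T$, randomized lower bound) Every randomized algorithm which knows only $T$ has competitive ratio at least $H_T$.*

*Proof.* Regard it as a full knowledge algorithm which ignores $R_{\min}$ and $R_{\max}$. Apply Theorem 2.8 below with $m=T$ and $\rho=T^a$, and let $a\to\infty$. □

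### 2.3 Knowledge of $R_{\max}$ and $R_{\min}$

The next result and its proof are Theorem 2.11 of [6].

**Theorem 2.4.** *(Know $R_{\max}$ and $R_{\min}$, randomized upper bound) Some randomized algorithm which knows $R_{\max}$ and $R_{\min}$ has competitive ratio at most $1+\ln\rho$.*

*Proof.* Draw $G\in[R_{\min},R_{\max}]$ with $\Pr[G\le y]=(1+\ln(y/R_{\min}))/(1+\ln\rho)$ on that interval. Explore until the value is at least $G$, and then exploit. If $G\le R_{\text{opt}}$, this earns at least $Gt_{\text{opt}}$. The expected reward is therefore at least

$$\frac{t_{\text{opt}}}{1+\ln\rho}\left(R_{\min}+\int_{R_{\min}}^{R_{\text{opt}}}y\,\frac{dy}{y}\right)=\frac{C_*}{1+\ln\rho}.\qquad\square$$

**Corollary 2.5.** *(Know $R_{\max}$ and $R_{\min}$, randomized lower bound) Every randomized algorithm which knows only $R_{\max}$ and $R_{\min}$ has competitive ratio at least $\frac12+\frac14\ln\rho$.*

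*Proof.* Apply Theorem 2.7 below with any $T\ge\rho$. □

### 2.4 Knowledge of $R_{\min}$, $R_{\max}$, and $T$

As in [6], an algorithm with full knowledge can choose between the two preceding algorithms.

**Corollary 2.6.** *(Full knowledge, randomized upper bound) Some randomized algorithm which knows $R_{\max}$, $R_{\min}$ and $T$ has competitive ratio at most $1+\ln z$.*

*Proof.* Use Theorem 2.2 if $T\le\rho$, noting that $H_T\le1+\ln T$. Otherwise use Theorem 2.4. □

We now prove the main theorem. The hard sequence is a random staircase which occasionally jumps up to the curve $1/t^2$. It jumps just often enough to pay for the time spent exploring.

**Theorem 2.7.** *(Full knowledge, randomized lower bound) Let $m=\min(T,\lfloor\sqrt\rho\rfloor)$. Every randomized algorithm which knows only $R_{\max}$, $R_{\min}$ and $T$ has competitive ratio at least*

$$\frac{1+H_m}{2}\ \ge\ \frac12+\frac14\ln\min\left(T,\frac{R_{\max}}{R_{\min}}\right).$$

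*Proof.* Choose units so that $R_{\max}=1$. Set $x_t=0$ for $t>m$, and $x_m=1/m^2$. For $t=m,\dots,2$ in turn, let $x_{t-1}$ either stay at $x_t$ or jump to $1/(t-1)^2$, with probabilities chosen so that

$$E[x_{t-1}\mid x_m,\dots,x_t]=\frac{t}{t-1}\,x_t.\tag{1}$$

Such probabilities exist: inductively $x_t\le1/t^2$, so the right side lies between $x_t$ and $1/(t-1)^2$. The values never decrease as the agent explores. The nonzero values, which include $R_{\text{opt}}$, lie in $[1/m^2,1]\subseteq[R_{\min},R_{\max}]$. Every outcome is therefore a legal problem.

*The algorithm earns at most $1/m$ in expectation.* Fix its random bits. We claim that, after any history which leaves it at position $t\le m$ with $u\ge1$ rounds to go, its expected further reward is at most $ux_t$. This is clear for $u=1$. For $u\ge2$, induction shows that exploiting yields at most $x_t+(u-1)x_t$. Induction and (1) show that exploring yields at most

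$$(u-1)\,\frac{t}{t-1}\,x_t\le ux_t,$$

where the inequality holds because $u\le t$. This proves the claim. Nothing is earned before position $m$, so the expected total is at most $mx_m=1/m$.

*The optimum earns at least $(1+H_m)/(2m)$ in expectation.* Let $s$ be the least index with $x_s=1/s^2$. Then $x_1=\dots=x_s$ and $C_*\ge sx_s=1/s$. Since $x_t\le 1/t^2$ for all $t$,

$$\sum_{t=1}^m x_t\ \le\ \frac1s+\int_s^m\frac{dy}{y^2}\ =\ \frac2s-\frac1m\ \le\ 2C_*-\frac1m.\tag{2}$$

By (1), $t\,E[x_t]=mx_m=1/m$ for every $t\le m$. The left side of (2) thus has expectation $H_m/m$, which gives the stated bound.

Finally, averaging $C_*\le c\,E_rC_{A,r}$ over the finitely many outcomes gives $c\ge(1+H_m)/2$. The second inequality of the theorem follows from $H_m\ge\ln(m+1)$ and $m+1\ge\sqrt{\min(T,\rho)}$. □

This completes the proof of Theorem 2.17 of [6], in a stronger form. The following variant is needed only for the exact constant in Corollary 2.3.

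**Theorem 2.8.** *(Full knowledge, other exponents) Let $a>1$, and let $m$ be an integer with $1\le m\le T$ and $m^a\le\rho$. Every randomized algorithm which knows only $R_{\max}$, $R_{\min}$ and $T$ has competitive ratio at least $(1+(a-1)H_m)/a$.*

*Proof.* Use the same construction with $x_m=m^{-a}$ and with jumps to $(t-1)^{-a}$. Condition (1) can still be met, because $x_t\le t^{-a}$ gives

$$\frac{t}{t-1}\,x_t\le \frac{t^{1-a}}{t-1}\le(t-1)^{-a}.$$

Every outcome is legal because $m^a\le\rho$. The induction used only (1), so the algorithm's expected reward is at most $mx_m=m^{1-a}$.

If $s$ is the least index with $x_s=s^{-a}$, then $C_*\ge s^{1-a}$, and (2) becomes

$$\sum_{t=1}^m x_t\le s^{1-a}+\int_s^m y^{-a}\,dy\le\frac{aC_*-m^{1-a}}{a-1}.$$

The left side has expectation $m^{1-a}H_m$. Hence $E[C_*]\ge m^{1-a}(1+(a-1)H_m)/a$, and we average as before. □

## 3 Application

The proofs allow the algorithm to know the distribution of the sequence, so they also give a sharp prophet inequality. Let $0\le R_0\le\dots\le R_{T-1}$ be integrable random variables, observed in order, and suppose that stopping at $n$ pays $Y_n=(T-n)R_n$. Then

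$$E\left[\max_n Y_n\right]\le H_T\,\sup_\tau E[Y_\tau],$$

where $\tau$ ranges over stopping rules. This follows by averaging Theorem 2.2 over the sequence. The distributions in Theorem 2.8, with $m=T$ and $a\to\infty$, show that no smaller constant works.

In the computational search setting of Section 3.2 of [6], this means that even an exact probabilistic model of a solver's progress need not improve the ratio between the expected optimum and the expected reward.

## 4 Conclusion

With full knowledge, the randomized competitive ratio of the explore/exploit trade-off lies between $\frac12+\frac14\ln z$ and $1+\ln z$. With knowledge of $T$ alone it is exactly $H_T$.

One feature of the construction explains the improvement. In the sequences of [6], a missed rise tells the algorithm that no further rise will come. Waiting for that news must be made expensive, which forces the rises far apart. In our sequence a plateau may always be followed by a jump, so every position can be used.

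We have not determined the best leading constant when $R_{\max}$ and $R_{\min}$ are known. A factor of at most 4 remains between the bounds.
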